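# Memory-Independent Matrix Multiplication Communication Lower Bounds for Arbitrary Processor Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Al Daas, Ballard, Grigori, Kumar, and Rouse proved a memory-independent communication lower bound for classical matrix multiplication. It is attained when a certain real-valued processor grid has integer dimensions. For algorithms that balance the computation, we prove a bound that is strictly larger in every other case.

Let the dimensions be $m\ge n\ge k$, and assume they are suitably divisible. For every processor count $P\le mn/k^2$, which covers two of the three known regimes, our bound gives the exact minimum of the total communication volume and of the largest number of words received by a processor. In the third regime it is exact for an enlarged family of parameters, and it always closes at least one third of the gap to the optimal volume. For algorithms that balance only the data, we raise the bound on the words sent plus received by one processor by a factor of $3/2$.

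## 1 Introduction

A communication lower bound with the right constant tells an algorithm designer when to stop looking for a better data distribution. For classical parallel matrix multiplication with unrestricted local memory, the best such bound we know of is due to Al Daas et al. [1]. For dimensions $m\ge n\ge k$ and $P$ processors it has three cases, separated by $P=m/n$ and $P=mn/k^2$.

That bound is the cost of the best processor grid with *real* dimensions, and the proof of tightness assumes that these dimensions are integers. This assumption is restrictive, and enlarging the matrices does not remove it. For square matrices it requires $P$ to be a perfect cube. For the shape $16:4:1$ used as an example in [1], it holds for only seven of the values $P\le64$.

Our main result, Theorem 1 in §4, applies to algorithms that balance the computation. It improves the bound of [1] whenever the real grid is not integral. In §5 we compare it with explicit algorithms, assuming only that the matrix dimensions are suitably divisible.

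- For every $P\le mn/k^2$, the new bound is exact for the total volume and for the maximum number of words received. It is within a factor $1+2/k$ of the optimal critical-path cost, except for one family of layouts where the factor is $P/(P-1)$.
- As $Pn/m$ grows, this exact range extends to $P\le(\tau-o(1))\,mn/k^2$, where $\tau=(3+2\sqrt2)/2\approx2.914$. The constant $\tau$ is best possible for our formula.
- For larger $P$, the bound is exact for infinitely many processor counts for each shape. For square matrices these include $q^2(q+1)$ and $q(q+1)^2$. For every $P$ it closes at least one third of the gap between [1] and the optimal volume.

For some sequences of shapes in each of the second and third cases, the gain is a constant factor as $P\to\infty$ (Table 1). Theorem 2 treats algorithms that balance only the data.

The proof in [1] examines one processor, so it cannot detect that the ideal subdomains of different processors fail to fit together. We count instead how many processors use each matrix entry. These counts are integers, and weighted projection inequalities let us exploit this. The main technical step shows that, in the exact range, splitting the shortest dimension costs at least as much as it saves, however irregularly it is done.

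## 2 Related Work

### 2.1 Memory-Dependent Bounds

Hong and Kung [14] began the study of the I/O cost of matrix multiplication with a memory of size $M$. Irony, Toledo, and Tiskin [15] brought the Loomis–Whitney inequality to the problem. The sharp leading term $2mnk/\sqrt M$ and its parallel analogue appear in [22, 19]. Dinh et al. [12] recently applied entropy inequalities to an entire schedule rather than to one of its pieces, obtaining asymptotic bounds for sparse products. Our argument is also global, but it concerns exact values in the dense, memory-independent setting.

### 2.2 Memory-Independent Bounds

Asymptotic memory-independent bounds were proved in [3, 15, 6]. Demmel et al. [11] identified the three cases for rectangular matrices, and Al Daas et al. [1] obtained the leading constants 1, 2, and 3. Table 1 compares their bound with ours.

| Shape | $P$ | Unit | Bound of [1] | This paper | Algorithm in §5 |
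|---|---|---|---|---|---|
| $m=n=k$ | 2 | $n^2$ | 0.780 | 1 | 1 |
| $m=n=k$ | 3 | $n^2$ | 1.327 | 1.613 | 1.667 |
| $m=n=k$ | 12 | $n^2$ | 3.868 | 4 | 4 |
| $m=n\ge\sqrt3\,k$ | 3 | $nk$ | 1.464 | $5/3$ | $5/3$ |
| $m=n\ge\sqrt7\,k$ | 7 | $nk$ | 3.292 | $24/7$ | $24/7$ |
| $m=Pn/2,\ n\ge\sqrt2\,k$ | $\to\infty$ | $Pnk$ | 0.914 | 1 | 1 |
| $m=n=k\sqrt{P/3}$ | $\to\infty$ | $n^2$ | 3.327 | 3.449 | 3.449 |

*Table 1. Total volume ($P$ times the per-processor bound) under balanced computation. Decimals are rounded.*

### 2.3 Partitioning Problems and Parallel Algorithms

The closest geometric results are two-dimensional. Kong, Mount, and Werman [17] and Kong, Mount, and Roscoe [16] minimize the largest perimeter in a decomposition into rectangles of equal area. Alon and Kleitman [4, 5] study the version without the area constraint. The idea of using the integrality of the number of pieces met by a line comes from this literature, as do layouts made of strips with nearly equal numbers of pieces. Our pieces are arbitrary subsets of a three-dimensional box, and our objective is the sum of their projections. Kopparty and N [18] consider arbitrary partitions of a cube with a different objective, the largest single projection.

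Strip layouts are known in parallel computing as column-based or jagged partitions [8, 21]. Non-rectangular pieces can outperform them when loads are unequal [9], so a lower bound cannot simply assume rectangular pieces. The grid algorithm we use is that of Agarwal et al. [2], in the form analyzed in [1].

## 3 Preliminaries

### 3.1 Parallel Computation Model

We use the machine model of [1]. There are $P$ fully connected processors with unlimited local memories, and each can send one message and receive one message at a time. We count words and ignore latency.

A *classical* algorithm performs each of the $mnk$ scalar multiplications once. Each communicated word is an input entry or a partial sum of one output entry. There is initially one copy of each input and finally one copy of the output, distributed as the algorithm chooses. The algorithm *balances the computation* if each processor performs $mnk/P$ multiplications.

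The *volume* $V$ is the total number of words transferred. Since a processor receives one message at a time,

$$V/P\ \le\ \text{maximum number of words received by a processor}\ \le\ \text{critical-path cost}.\tag{1}$$

We identify the multiplications with the points of $[m]\times[n]\times[k]$, and we write $\mu$ and $\mathbb E$ for uniform probability and expectation. An *$i$-line* is a set obtained by varying coordinate $i$ alone. The $i$-lines correspond to the entries of one of the three matrices, and their number is $w_i$, where

$$w_1=nk,\qquad w_2=mk,\qquad w_3=mn,\qquad W=w_1+w_2+w_3.$$

Any of the three matrices may be the output. A *layer* is a set obtained by fixing the third coordinate.

Let $S_p$ be the set of points assigned to processor $p$. The *users* of an entry are the processors whose sets meet its line. Let $N_i$ be the function giving the number of users of the $i$-line through a point, and let $u_i=\mathbb EN_i$. Finally, put

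$$\rho_1=\sqrt{Pm/n},\qquad \rho_2=\sqrt{Pn/m},\qquad \omega=\sqrt{Pw_1w_2},\qquad \ell=\lfloor\rho_2/4\rfloor .$$

Then $\rho_1\rho_2=P$, $\ w_1\rho_1=w_2\rho_2=\omega$, and $(\omega/w_3)^2=Pk^2/(mn)$.

### 3.2 Fundamental Results

We need three known facts. The first is the functional form of the Loomis–Whitney inequality.

**Lemma 1 ([20, 13]).** *If $f_i\ge0$ is constant on $i$-lines for $i=1,2,3$, then $\mathbb E[f_1f_2f_3]\le\prod_i(\mathbb Ef_i^2)^{1/2}$.*

The second is the connectivity formula of hypergraph partitioning.

**Lemma 2 (cf. [10, 7]).** *For a given assignment of multiplications to processors, the minimum volume is $w\cdot u-W$.*

*Proof.* Fix an entry with $N$ users. The transfers of that entry, or of its partial sums, must connect all users to its initial or final owner. This takes at least $N-1$ transfers. That many suffice if the owner is a user. Now sum over all entries. ∎

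The third restates the optimization problem and the algorithm of [1] in our notation.

**Lemma 3 ([1, §§4.2 and 5.1]).** *For real $P\ge1$, let $T=T(P)=\min\{w\cdot x: x_i\ge1,\ x_1x_2x_3\ge P\}$. Then*

$$T=\begin{cases}Pw_1+w_2+w_3,&P\le m/n,\\ 2\omega+w_3,&m/n\le P\le mn/k^2,\\ 3(Pw_1w_2w_3)^{1/3},&mn/k^2\le P.\end{cases}$$

*On an integer grid $q=(q_1,q_2,q_3)$ with $q_1q_2q_3=P$ and suitably divisible dimensions, the grid algorithm has critical-path cost $(w\cdot q-W)/P$.*

The minimizer is unique, by strict convexity in the variables $\ln x_i$. We call it the *ideal grid*. The main theorem of [1] is the per-processor lower bound $(T-W)/P$.

## 4 Main Lower Bound Result

### 4.1 Lower Bounds on Data Sharing

We begin with two constraints on the numbers of users. The first concerns the whole iteration space.

**Lemma 4.** *Let $P\ge1$ be real, and consider any partition with $\mu(S_p)\le1/P$ for all $p$. Then*

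- *(a) $u_1u_2u_3\ge P$;*
- *(b) $\mathbb E[(N_1N_2N_3)^{-1/3}]\le P^{-1/3}$, and consequently $\sum_i\mathbb E\ln N_i\ge\ln P$;*
- *(c) $u_1u_2\ge P\,(\mathbb EN_3^{-1/2})^2$.*

*Proof.* Let $\chi_{pi}$ be the indicator of the union of the $i$-lines meeting $S_p$, so that $\sum_p\chi_{pi}=N_i$. For $f_i$ as in Lemma 1, Hölder's inequality and Lemma 1 give

$$\mathbb E[f_1f_2f_3\mathbf 1_{S_p}]\le\mu(S_p)^{1/3}\Big(\mathbb E\prod_if_i^{3/2}\chi_{pi}\Big)^{2/3}\le P^{-1/3}\prod_i\big(\mathbb E[f_i^3\chi_{pi}]\big)^{1/3}.$$

Summing over $p$ and using Hölder's inequality again, we obtain

$$P\,\big(\mathbb E[f_1f_2f_3]\big)^3\le\prod_i\mathbb E[f_i^3N_i].$$

Take $f_i=1$ for (a), $f_i=N_i^{-1/3}$ for (b), and $(f_1,f_2,f_3)=(1,1,N_3^{-1/2})$ for (c). The logarithmic statement in (b) follows from Jensen's inequality. ∎

Within one layer, $N_1$ and $N_2$ depend on different coordinates and are therefore independent. This permits a sharper inequality. However, a single layer need not be balanced, so the inequality includes a correction for oversized pieces.

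**Lemma 5.** *Partition $[m]\times[n]$ into nonempty sets $Z_p$ of relative sizes $s_p$. On $Z_p$ define*

$$t=\min\{1,1/(Ps_p)\},\qquad d=1-\sqrt t.$$

*For $i=1,2$, let $\bar d_i$ be the average of $d$ along the $i$-line, and let $M_i=N_i+\rho_i\bar d_i$. With expectations taken over $[m]\times[n]$,*

$$\mathbb E[1/M_1]\ \mathbb E[1/M_2]\le1/P.$$

*Proof.* Let $f_i=1/M_i$, and define $\chi_{pi}$ as before for the sets $Z_p$. On $Z_p$ we have $1-d\le(Ps_p)^{-1/2}$. By Cauchy–Schwarz, the bound $\mathbf 1_{Z_p}\le\chi_{p1}\chi_{p2}$, and independence,

$$\sqrt P\ \mathbb E[f_1f_2(1-d)\mathbf 1_{Z_p}]\le\sqrt{\mathbb E[f_1^2f_2^2\mathbf 1_{Z_p}]}\le\sqrt{\mathbb E[f_1^2\chi_{p1}]\ \mathbb E[f_2^2\chi_{p2}]}.$$

Summing over $p$ and applying Cauchy–Schwarz gives

$$\sqrt P\ \mathbb E[f_1f_2(1-d)]\le\sqrt{\mathbb E[f_1^2N_1]\ \mathbb E[f_2^2N_2]}.$$

Since $f_i$ is constant on $i$-lines and $\rho_1\rho_2=P$, we also have

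$$\sqrt P\ \mathbb E[f_1f_2d]\le\sqrt{P\ \mathbb E[f_1^2d]\ \mathbb E[f_2^2d]}=\sqrt{\mathbb E[f_1^2\rho_1\bar d_1]\ \mathbb E[f_2^2\rho_2\bar d_2]}.$$

Adding these two inequalities and applying Cauchy–Schwarz once more,

$$\sqrt P\ \mathbb Ef_1\,\mathbb Ef_2\le\sqrt{\mathbb E[f_1^2M_1]\ \mathbb E[f_2^2M_2]}=\sqrt{\mathbb Ef_1\,\mathbb Ef_2}.\qquad∎$$

### 4.2 Key Optimization Problems

For an integer $a\ge1$ and real $x\ge1$, define

$$g_a(x)=2a+1-\frac{a(a+1)}x=x+\frac{(x-a)(a+1-x)}x,\qquad g(x)=g_{\lfloor x\rfloor}(x).$$

The function $g$ will be the cost of a fractional grid dimension. It is continuous and increasing, and $x\le g(x)\le x+1/(4x)$. Moreover, $g(x)=x$ exactly at the integers.

For every integer $N\ge1$ and real $e\ge0$,

$$g_a(N+e)\le N+(1+1/a)\,e.\tag{2}$$

Indeed, $g_a(x)\le x$ unless $a<x<a+1$. If $x=N+e$ lies in that interval, then $N\le a$, and so $g_a(x)-x\le(x-a)/a\le e/a$.

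Our bounds are expressed through three quantities:

$$G=\min_{b\in\{1,\dots,P\}}\ \min\big\{w_1\,g(P/b)+w_2\,b,\ \ w_1\,b+w_2\,g(P/b)\big\},\tag{3}$$

$$H=\max_{\lambda\ge0}\Big(\lambda\ln P+\sum_{i=1}^3\min_{j\in\{1,2,\dots\}}(w_i\,j-\lambda\ln j)\Big),\tag{4}$$

$$R=\min_{r\in\{1,2,\dots\}}\big(w_3\,r+2\omega/\sqrt r\big).\tag{5}$$

**Lemma 6.** $G=\min\{w_1g(x_1)+w_2g(x_2): x_1,x_2\ge1,\ x_1x_2\ge P\}$.

*Proof.* By monotonicity we may take $x_2=P/x_1$ with $x_1\in[1,P]$. Cut this interval at the points where $x_1$ or $P/x_1$ is an integer. On each subinterval, $g(x_1)$ is concave and $g(P/x_1)$ is affine. The minimum is therefore attained at an endpoint of a subinterval, and the values at these endpoints are those listed in (3). ∎

Combining Lemmas 5 and 6 bounds how far an unbalanced layer can fall below $G$.

**Lemma 7.** *In the setting of Lemma 5, suppose $P\ge m/n$. Then*

$$G\le w_1\mathbb EN_1+w_2\mathbb EN_2+\omega\,\mathbb E\phi(t)\tag{6}$$

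*holds for $\phi=\phi_1$, and if $\ell\ge1$ it also holds for $\phi=\phi_2$, where*

$$\phi_1(t)=\max\{2(1-t),\ 3(1-\sqrt t)\},\qquad \phi_2(t)=2(1+1/\ell)(1-\sqrt t).$$

*Proof.* Let $x_i=1/\mathbb E[1/M_i]\ge1$ and $a_i=\lfloor x_i\rfloor$. Lemma 5 gives $x_1x_2\ge P$, so $G\le w_1g(x_1)+w_2g(x_2)$ by Lemma 6. Because $g_a(x)$ is affine in $1/x$, we have $g(x_i)=\mathbb E\,g_{a_i}(M_i)$. As $w_i\rho_i=\omega$, it suffices to prove

$$\mathbb E\,g_{a_i}(M_i)\le\mathbb EN_i+\tfrac12\rho_i\,\mathbb E\phi(t)\qquad(i=1,2).\tag{7}$$

*The function $\phi_1$.* Fix an $i$-line and put $e=\rho_i\bar d_i$. If $a_i\ge2$, then $g_{a_i}(M_i)\le N_i+\frac32e$ by (2). The same bound holds if $a_i=1$ and $N_i\ge2$, because then $g_1(M_i)\le M_i$. Since $3d\le\phi_1(t)$, the term $\frac32e$ is at most the line average of $\frac12\rho_i\phi_1(t)$.

If $a_i=N_i=1$, the line lies in a single set $Z_p$, so $d$ is constant on it. The hypothesis $P\ge m/n$ gives $\rho_i\ge1$, and hence $e\ge d$. Therefore

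$$g_1(1+e)-1=\frac{2e}{1+e}\le\frac{2\rho_id}{1+d}\le\rho_i\,d(2-d)=\rho_i(1-t)\le\tfrac12\rho_i\phi_1(t).$$

Averaging over the lines proves (7).

*The function $\phi_2$.* We may assume $w_1\mathbb EN_1+w_2\mathbb EN_2<G$, since otherwise (6) is immediate. By Lemma 6, $G\le w_1g(\rho_1)+w_2g(\rho_2)\le3\omega$. Thus $\mathbb EN_i\le3\rho_i$, and so $x_i\le\mathbb EM_i\le4\rho_i$. Together with $x_1x_2\ge\rho_1\rho_2$, this gives $x_i\ge\rho_i/4$ for both $i$. Hence $a_i\ge\ell$, and (7) follows from (2). ∎

The quantity $H$ can be computed by the standard greedy method of marginal allocation. Give the step $j\to j+1$ in direction $i$ the *price* $w_i/\ln(1+1/j)$. Start from the grid $(1,1,1)$ and repeatedly select a step of least price. Take it unless it would make the product of the grid dimensions exceed $P$, in which case stop.

**Lemma 8.** *Let $q$ be the final grid and $i$ the direction of the rejected step. Put $a=q_i$ and $x=aP/(q_1q_2q_3)\in[a,a+1)$. Then*

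$$H=w_i\,h(x)+\sum_{j\ne i}w_jq_j,\qquad\text{where}\quad h(x)=a+\frac{\ln(x/a)}{\ln(1+1/a)}.$$

*Proof.* Let $\lambda$ be the price of the rejected step. Prices increase within each direction. Hence every step taken has price at most $\lambda$, and every other step has price at least $\lambda$. It follows that $q$ attains the three inner minima in (4) for this $\lambda$, which yields the stated value.

For any other $\lambda$, bound the inner minima by their values at $q$, and separately by their values at the rejected grid. Average these two bounds with weights $a+1-h(x)$ and $h(x)-a$. The terms containing $\lambda$ cancel, leaving the stated value as an upper bound. ∎

### 4.3 Communication Lower Bound

With $\tau=(3+2\sqrt2)/2$, we say that $P$ is in the *planar range* if

$$P\le\frac{mn}{k^2}\cdot\max\Big\{1,\ \tau\Big(\frac{\ell}{\ell+1}\Big)^2\Big\}.$$

This range contains the first two cases of [1].

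**Theorem 1.** *Consider a classical algorithm with dimensions $m\ge n\ge k$ on $P$ processors. Suppose it starts with one copy of the inputs, ends with one copy of the output, and balances the computation. Then $V\ge L-W$, where*

$$L=\begin{cases}G+mn&\text{if $P$ is in the planar range},\\ \max\{H,R\}&\text{otherwise}.\end{cases}$$

*In particular, some processor receives at least $(L-W)/P$ words, and the critical-path cost is at least this large. The bound $V\ge\max\{H,R\}-W$ holds for every $P$. Finally, $L\ge T$, with equality if and only if the ideal grid is integral.*

*Proof.* By Lemma 2 and (1), the communication bounds reduce to lower bounds on $w\cdot u$.

*The bounds $H$ and $R$.* For $\lambda\ge0$, Lemma 4(b) gives

$$w\cdot u\ge\lambda\ln P+\sum_i\mathbb E[w_iN_i-\lambda\ln N_i].$$

Each $N_i$ takes positive integer values, so $w\cdot u\ge H$. By the AM–GM inequality and Lemma 4(c),

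$$w\cdot u\ge2\sqrt{w_1w_2u_1u_2}+w_3u_3\ge\mathbb E\big[2\omega N_3^{-1/2}+w_3N_3\big]\ge R.$$

*The planar range, $P\le m/n$.* Lemmas 4(a) and 3 give $w\cdot u\ge Pw_1+w_2+w_3$. This is at least $G+w_3$, as we see by taking $b=1$ in (3).

*The planar range, $P\ge m/n$.* Use $\phi=\phi_1$ if $P\le mn/k^2$. Otherwise $\ell\ge1$, and we use $\phi=\phi_2$. Both functions are convex and decreasing on $[0,1]$.

Let $\theta_p$ be the fraction of a 3-line that belongs to $S_p$, and let $\theta$ be the function equal to $\theta_p$ on $S_p$. Fix a layer and apply Lemma 7 to its nonempty intersections $Z_p$ with the sets $S_p$. The average of $\theta_p$ over all 3-lines is $1/P$, and $\theta_p\le1$. So the average of $\theta$ over $Z_p$ is at most $\min\{1,1/(Ps_p)\}=t$. By monotonicity and Jensen's inequality, $\phi(t)$ is at most the average of $\phi(\theta)$ over $Z_p$. Averaging (6) over the layers now gives

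$$G\le w_1u_1+w_2u_2+\omega\,\mathbb E\phi(\theta).$$

It remains to show that $\omega\,\mathbb E\phi(\theta)\le w_3(u_3-1)$. We do so one line at a time. On a 3-line with $N$ users, the average of $\phi(\theta)$ is $A=\sum_p\theta_p\phi(\theta_p)$, and we need $\omega A\le w_3(N-1)$.

For $\phi_1$ we have $\omega\le w_3$, so it suffices to prove $A\le N-1$. Checking $t\ge1/4$ and $t\le1/4$ separately shows that

$$\phi_1(t)\le2(1-t)+\max\{0,1-4t\}.$$

Also, $t(1-4t)\le1/16$ for all $t$. There are three cases.

- If $N=1$, then $A=0$.
- If $N=2$, let $z\le1/2$ be the smaller fraction. For $z\ge1/4$ we get $A\le4z(1-z)\le1$. For $z<1/4$ we get $A\le\frac34+\frac1{16}<1$.
- If $N\ge3$, then $\sum_p\theta_p^2\ge1/N$ gives $A\le2(1-1/N)+N/16\le N-1$.

For $\phi_2$, convexity gives $\sum_p\theta_p^{3/2}\ge N^{-1/2}$. Concavity gives $1-N^{-1/2}\le(1-2^{-1/2})(N-1)$ for positive integers $N$. Hence

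$$A\le(2-\sqrt2)(1+1/\ell)(N-1).$$

Since $(2-\sqrt2)^{-2}=\tau$, the planar range condition says precisely that $(2-\sqrt2)(1+1/\ell)\,\omega\le w_3$. This completes the proof that $w\cdot u\ge G+w_3$.

*Comparison with $T$.* By (3), there are $x_1,x_2\ge1$ with product $P$ such that

$$G+w_3=w\cdot(g(x_1),g(x_2),1)\ge w\cdot(x_1,x_2,1)\ge T.$$

Equality forces $(x_1,x_2,1)$ to be both integral and ideal.

In Lemma 8, strict concavity gives $h(x)\ge x$, with equality only at $x=a$. Replacing $q_i$ by $x$ gives a feasible point in Lemma 3. Thus $H\ge T$, with equality only if the ideal grid is integral.

Conversely, suppose the ideal grid is integral. The ratio $L/T$ is unchanged when all three dimensions are scaled, so we may assume they are suitably divisible. The grid algorithm then has volume $T-W$, and hence $L\le T$. ∎

For square matrices, Lemma 4(b) gives an explicit bound. For integers $s\ge3$, let

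$$P_s=\lfloor s/3\rfloor\,\lfloor(s+1)/3\rfloor\,\lfloor(s+2)/3\rfloor,$$

which runs through $1,2,4,8,12,18,27,\dots$.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $m=n=k$ and $P_s\le P<P_{s+1}$. Then*

$$V\ge n^2\left(s-3+\frac{P_s^{-1/3}-P^{-1/3}}{P_s^{-1/3}-P_{s+1}^{-1/3}}\right).$$

*Proof.* Let $\sigma=N_1+N_2+N_3$. Positive integers with a given sum have the largest product when they are nearly equal, so $N_1N_2N_3\le P_\sigma$. The ratio $P_{j+1}/P_j=1+1/\lfloor j/3\rfloor$ is nonincreasing. The sequence $P_j^{-1/3}$ is therefore log-convex, and hence convex. By Lemma 4(b),

$$P^{-1/3}\ge\mathbb EP_\sigma^{-1/3}\ge P_s^{-1/3}-(\mathbb E\sigma-s)\big(P_s^{-1/3}-P_{s+1}^{-1/3}\big).$$

Rearrange, and use $V\ge n^2(\mathbb E\sigma-3)$ from Lemma 2. ∎

The theorem of [1] also allows an algorithm to balance the data instead of the computation. Its proof adds the words that one processor receives to those it sends. Let $\Sigma$ be the maximum of this sum over all processors. Since $\Sigma\ge2V/P$, Theorem 1 gives $\Sigma\ge2(L-W)/P$ under balanced computation. The bound also improves under the alternative hypothesis.

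**Theorem 2.** *Consider a classical algorithm in which each processor's initial input and final output total at most $W/P$ words. However the multiplications are assigned,*

$$\Sigma\ge\frac32\cdot\frac{T-W}{P}.$$

*Proof.* Let $S_p$ be the largest part, and write $\mu(S_p)=1/P'$, so that $1\le P'\le P$. Lemmas 2 and 4(a) give

$$P\Sigma/2+W\ge V+W\ge T(P').$$

Next we argue as in [1]. The numbers $x_i=P'\,\mathbb E\chi_{pi}$ are at least 1, and their product is at least $P'$ by Lemma 1. So processor $p$ uses at least $T(P')/P'$ entries. Each one that it does not own requires a send or a receive. Therefore

$$P\Sigma+W\ge(P/P')\,T(P').$$

Scaling the ideal grid for $P'$ by $(P/P')^{1/3}$ shows that $T(P)^3\le(P/P')\,T(P')^3$. Combining these inequalities with AM–GM,

$$T(P)\le\big((P\Sigma/2+W)^2(P\Sigma+W)\big)^{1/3}\le\tfrac23P\Sigma+W.\qquad∎$$

## 5 Optimal Parallel Algorithm

The upper bounds use a three-level jagged layout. In this section, $P$ and the ratios $m:n:k$ are fixed but arbitrary. Every fraction in the construction is a rational number that depends only on these data. We call the dimensions *suitably divisible* if all the resulting counts are integers. This can always be arranged by multiplying the three dimensions by a common integer.

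**Algorithm 1.** The parameters are an ordering of the three axes and positive integers $b,c$ with $bc\le P$. Let $a=\lfloor P/(bc)\rfloor$.

1. Divide the processors into $bc$ groups of size $a$ or $a+1$. Arrange these into $c$ classes of $b$ groups each.
2. Cut the first axis of the ordering into $c$ intervals, proportional to the numbers of processors in the classes. This gives one *slab* per class.
3. In each slab, cut the second axis into $b$ intervals, proportional to the group sizes. This gives one *strip* per group.
4. In each strip, cut the last axis into equal intervals, one for each processor of the group.
5. Give each entry an owner among its users. Send the inputs from owners to users, multiply locally, and sum the partial results at the owners.

### 5.1 Cost Analysis

Each processor performs $mnk/P$ multiplications. A line along the first axis of the ordering has $c$ users, and a line along the second has $b$. A strip with $j$ processors contains a fraction $j/P$ of the lines along the last axis, and each of these has $j$ users. For $j\in\{a,a+1\}$ we have $j^2=(2a+1)j-a(a+1)$. The mean number of users along the last axis is therefore

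$$\frac1P\sum_{\text{strips}}j^2=2a+1-\frac{a(a+1)\,bc}{P}=g\Big(\frac P{bc}\Big).\tag{8}$$

Lemma 2 now gives the volume.

### 5.2 Optimal Layout Selection

**Theorem 3.** *For suitably divisible dimensions, the following hold among classical algorithms that balance the computation.*

*(a) In the planar range, there is an algorithm in which every processor receives exactly $Q=(L-W)/P$ words. A critical-path cost of at most $(1+2/k)Q$ is achievable, unless $P$ is odd and (3) is minimized only at $b=2$. In that case a critical-path cost of at most $PQ/(P-1)$ is achievable.*

*(b) For every $P$, there is an algorithm of volume $U-W$ with $U-T\le3(H-T)$.*

*(c) Suppose $r$ attains (5) and $y=\sqrt{Pn/(mr)}\ge2$. Then there is an algorithm of volume at most $(1+2/y^2)(R-W)$.*

*(d) Suppose $P=q_1q_2q_3$ for an integer grid $q$ satisfying*

$$\max_{i:\,q_i\ge2}\frac{w_i}{\ln\frac{q_i}{q_i-1}}\ \le\ \min_i\frac{w_i}{\ln\frac{q_i+1}{q_i}}.\tag{9}$$

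*Then the grid algorithm on $q$ exactly minimizes all three costs in (1).*

*Proof of (a).* Write $G=v\,g(P/b)+v'b$, where $(v,v')$ is $(w_1,w_2)$ or $(w_2,w_1)$. Run Algorithm 1 with $c=1$ on the shortest axis and with $b$ strips, oriented according to this expression. The $m\times n$ matrix is not communicated. The lines of the *inner* matrix, which has $v$ entries, run along the strips. The lines of the *outer* matrix, which has $v'$ entries, cross all the strips.

By (8), the volume is $G-w_1-w_2=PQ$. If $b$ divides $P$, the layout is a grid and Lemma 3 finishes the proof. Otherwise write $P=ab+\nu$ with $0<\nu<b$, so that $\nu$ strips have $a+1$ processors. We must spread the volume evenly.

*Choosing shares.* Define

$$\varepsilon=1-\frac{v\,a(a+1)}{v'P},\qquad \pi_a=\frac{a+\nu\varepsilon}P,\qquad \pi_{a+1}=\frac{a+1-(b-\nu)\varepsilon}P.$$

Give a strip with $j$ processors the share $\pi_j$. The shares of the $b$ strips sum to 1. We claim that

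$$-\frac{a-1}P\le\varepsilon\le\frac1b.\tag{10}$$

By Lemma 6, the function $\Phi(z)=v\,g(P/z)+v'g(z)$ is minimized over $[1,P]$ at $z=b$. Its left derivative there is $v'(\varepsilon-1/b)$, which gives the upper bound. For the lower bound, let $f$ be the fractional part of $\nu/a$. Then

$$0\le\frac{\Phi(P/a)-\Phi(b)}{v'}=\frac{\varepsilon\nu}a+\frac{a\,f(1-f)}P.$$

We have $f\le\nu/a$, and either $f=0$ or $1-f\le(a-1)/a$. This proves (10).

By (10), both shares are positive. If $b\ge3$, they are also at most $1/2$. To see this, note that $P\ge3a+1$, so $P/2\ge a+1+(a-1)/2$. On the other hand, $P\pi_a<a+1$ and $P\pi_{a+1}\le a+1+b(a-1)/P$, and $b/P\le1/2$ whenever $a\ge2$.

*Routing.* We use the same communication pattern in every layer. Within each strip, distribute the inner entries evenly and exchange them directly. A processor in a strip of size $j$ then sends and receives $(j-1)v/P$ inner words.

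Suppose $b\ge3$ and the outer matrix is an input. Group the outer entries of a layer by their set of users. In each group, make the user from a strip of size $j$ the owner of a fraction $\pi_j$ of the entries. Also make it the *relay* for a fraction $(1-2\pi_j)/(b-2)$. These relay fractions are nonnegative and sum to 1.

The owner sends each entry to its relay, which forwards it to the other $b-2$ users. If owner and relay coincide, that processor sends the entry to all $b-1$ other users. In either case, ownership accounts for one send and relaying for $b-2$ sends. On average, a user thus sends $\pi_j+(1-2\pi_j)=1-\pi_j$ words per entry, and it receives $1-\pi_j$. If the outer matrix is the output, reverse these transfers and add partial sums along the way.

A processor in a strip of size $j$ uses $v'/j$ outer entries. Its sends and its receives therefore each total

$$C_j=\frac{(j-1)v}P+\frac{v'(1-\pi_j)}j.$$

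Substituting the shares gives

$$C_{a+1}-C_a=\frac vP-\frac{v'(1-\varepsilon)}{a(a+1)}=0.$$

All processors have the same cost, which must equal the average $Q$.

If $b=2$, no relay is needed. A strip of size $j$ owns a fraction $\pi_j$ of each group of outer inputs, or a fraction $1-\pi_j$ of each group of outer outputs. Each processor again receives $C_j=Q$ words.

*Scheduling.* By König's edge-coloring theorem, a set of independent transfers in which each processor sends at most $\Delta$ words and receives at most $\Delta$ words can be completed in $\Delta$ one-word rounds.

For $b\ge3$, a layer needs three stages: one for the inner matrix and two for the outer matrix, with inputs preceding outputs. Pipeline the $k$ layers in $k+2$ phases, so that each phase runs each stage for at most one layer. In one phase a processor sends and receives at most $Q/k$ words. The total cost is at most $(1+2/k)Q$.

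For $b=2$ and $P=2a+1$, let each strip own half of the outer entries instead, and exchange the two matrices one after the other. This costs at most $av/P+v'/(2a)$. By (8), $Q=2a^2v/P^2+v'/P$, so this cost equals $PQ/(P-1)$. ∎

*Proof of (b).* Take $q,i,a,x$ from Lemma 8. Run Algorithm 1 with axis $i$ last and with the other two entries of $q$ as $b$ and $c$. By (8),

$$U=w_i\,g(x)+\sum_{j\ne i}w_jq_j.$$

Let $Y=w_ix+\sum_{j\ne i}w_jq_j$, so that $Y\ge T$. Then

$$U-T=(Y-T)+w_i(g(x)-x),\qquad H-T=(Y-T)+w_i(h(x)-x).$$

It suffices to show that $3(h(x)-x)-(g(x)-x)\ge0$ on $[a,a+1]$. This function vanishes at both endpoints, and its second derivative is

$$-\frac3{x^2\ln(1+1/a)}+\frac{2a(a+1)}{x^3}.$$

This is nonpositive because $x\ge a$ and $2(a+1)\ln(1+1/a)\le3$. The last inequality reads $4\ln2\le3$ for $a=1$, and it follows from $\ln(1+1/a)\le1/a$ for $a\ge2$. The function is thus concave, and hence nonnegative. ∎

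*Proof of (c).* Use $c=r$ on axis 3 and $b=\lfloor y\rfloor\ge2y/3$ on axis 2. Put $x=P/(br)$. Then $x\ge y$, $\ w_1x=w_2y^2/b$, and $R=w_3r+2w_2y$. By (8), the volume exceeds $R-W$ by

$$w_2\frac{(y-b)^2}b+w_1(g(x)-x)\le\frac{3w_2}{2y}+\frac{w_2}{4y}\le\frac{2w_2}y.$$

Finally, $R-W\ge2w_2y-2w_2\ge w_2y$. ∎

*Proof of (d).* Choose $\lambda\ge0$ between the two sides of (9). Then $q$ attains the inner minima in (4), so $H\ge w\cdot q$. Theorem 1 and Lemma 3 give matching bounds. ∎

### 5.3 Optimal Layout Examples

*A prime processor count.* Let $m=n\ge\sqrt7\,k$ and $P=7$. The optimal strips have 2, 2, and 3 processors, with shares $15/49$, $15/49$, and $19/49$. Every processor sends and receives $24nk/49$ words.

*A constant-factor gain in the second case.* Let $P=2m/n$ and $n\ge\sqrt2\,k$, so that $Pw_1=2w_2$. When $x_1x_2=P$, the inequalities $g(x_1)\ge x_1$ and $g(x_2)\ge3-2/x_2$ give $w_1g(x_1)+w_2g(x_2)\ge3w_2$. Equality holds at $x_2=1$, so $G=3w_2$. The optimal per-processor cost is $(1-1/P)\,nk$, whereas [1] gives $(\sqrt2-\frac12-1/P)\,nk$.

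*A constant-factor gain in the third case.* Fix $\kappa=Pk^2/(mn)\ge1$ and let $Pn/m\to\infty$. By Theorems 1 and 3(c), the optimal volume divided by $mn$ tends to

$$\min_{r\in\{1,2,\dots\}}\big(r-1+2\sqrt{\kappa/r}\big).$$

The corresponding limit in [1] is $3\kappa^{1/3}-1$, which is smaller unless $\kappa$ is the cube of an integer. The choice $r=2$ beats $r=1$ exactly when $\kappa>\tau$. Since $G\ge2\omega$, the planar formula fails in this limit for every $\kappa>\tau$. So the constant $\tau$ cannot be increased.

*Square matrices.* By (8), Algorithm 1 attains the expression in Corollary 1 with each exponent $-1/3$ replaced by $-1$. The two expressions agree at every $P=P_s$.

## 6 Conclusion

Theorem 1 incorporates the integrality of data sharing into the memory-independent lower bound, with no restriction on the shapes of the subdomains. Under balanced computation and suitable divisibility, it determines the optimal volume for every processor count in the first two cases and for part of the third.

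### 6.1 Comparison to Existing Results

Al Daas et al. [1] show that an integral ideal grid suffices for their bound to be attained. Theorem 1 shows that, under balanced computation, it is also necessary.

The new bound also proves optimality of the grid algorithm for many more shapes. A grid $q_1\ge q_2\ge q_3\ge2$ is ideal only for the single shape $m:n:k=q_1:q_2:q_3$. At that shape, (9) is strict, because $\ln\frac j{j-1}>\frac1j>\ln\frac{j+1}j$. The grid therefore remains exactly optimal for all nearby shapes. In addition, for any fixed shape, every grid in the infinite greedy sequence of §4.2 satisfies (9).

### 6.2 Limitations and Extensions

Three questions remain open. First, we do not determine the exact optimum for general $P$ outside the planar range. The smallest square instance we leave unresolved is $P=3$, where the bounds in Table 1 differ by about 3%. Second, for odd $P$ with two strips the volume is exact, but the critical-path cost is determined only within a factor $P/(P-1)$. Third, Theorem 2 concerns words sent plus received. Sends and receives may overlap in time, and we claim no improved critical-path bound under data balance alone.
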